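\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\tick}{\mathit{tick}}

\begin{document}
\title{The cost of bounded game-theoretic semantics\\ on finite models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the $\Gamma$-bounded semantics of Hella, Kuusisto and R\"onnholm for the modal mu-calculus on models with $n$ states, where $1\le\Gamma\le n$. Our bounds depend on the parameter $\delta=\min\{\Gamma,n-\Gamma+1\}$. Whenever $\delta\ge2$, model checking is PSpace-complete already on a single $n$-state model. For each $d\ge2$, we give a sentence with $d$ least fixed point operators that requires evaluation games of size $\Omega(\delta^d/\log^{4d}\delta)$. This bound needs no complexity assumption. It covers all reachability games that depend on one designated proposition symbol only by testing it positively at the end of a play. In such games, the tuples of clocks cannot be replaced by a fixed number of polynomially bounded clocks. In the other direction, a fixed sentence with $r$ fixed point operators can be checked in time $O(\delta^{4r^2}n^8)$. For a fixed $\nu$-free sentence of nesting depth $d\ge1$, time $O((\delta\log n)^{d-1})$ times the size of the model suffices.
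\end{abstract}

\section{Introduction}

The bounded game-theoretic semantics of Hella, Kuusisto and R\"onnholm \cite{HKR} evaluates formulae of the modal $\mu$-calculus by games in which every play is finite. Each fixed point operator has a clock, which is set below a bound $\Gamma$ and lowered whenever the operator is unfolded. If $\Gamma$ is finite, this amounts to stopping every fixed point iteration after $\Gamma$ steps. On a model with $n$ states, the bound $\Gamma=n$ gives the standard semantics, while $\Gamma=1$ gives basic modal logic. For a sentence with $d$ nested operators, the game uses up to $\Gamma^d$ tuples of clock values. So does the reduction of bounded model checking to alternating reachability in \cite[Section~7]{HKR}.

\paragraph{Aims and contributions.}

We ask how much of this cost can be avoided between the two extremes. Throughout the article, models are finite, $1\le\Gamma\le n$, and
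\[
\delta:=\min\{\Gamma,\ n-\Gamma+1\}.
\]
We first show that model checking is PSpace-complete on a single $n$-state model whenever $\delta\ge2$ (Theorem~\ref{pspace}). The sentences used contain no $\nu$-operators, so under the standard semantics they can be checked in linear time. Thus lowering the bound from $n$ to $n-1$ turns a linear time problem into a PSpace-complete one.

Our main lower bound concerns fixed sentences (Theorem~\ref{lower}). For each $d\ge2$, there is a sentence with $d$ operators that requires games of size $\Omega(\delta^d/\log^{4d}\delta)$ on models with $O(n)$ edges. The games may be arbitrary alternating reachability games, built separately for each model, subject to one condition. A certain proposition symbol, which occurs only positively in the sentence, may affect the game only through positive tests in ending positions. For $\Gamma=n/2$, the game of \cite{HKR} has size $O(\Gamma^{d+1})$ on these models, so it is optimal up to a factor $\Gamma^{1+o(1)}$.

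The lower bound weakens as $\Gamma$ approaches $n$, although the game of \cite{HKR} keeps growing. We show that the problem does become easier there. A fixed $\nu$-free sentence of nesting depth $d\ge1$ can be checked in time $O(\|\M\|(\delta\log n)^{d-1})$, where $\|\M\|$ is the size of the model (Theorem~\ref{nufree}). An arbitrary fixed sentence with $r$ operators can be checked in time $O(\delta^{4r^2}n^8)$ (Theorem~\ref{general}). For example, if $\Gamma=n-\lceil\log n\rceil$, then every sentence can be checked in time $O(n^9)$. If $\Gamma=n-\lceil\sqrt n\,\rceil$, then no common exponent exists unless the Exponential Time Hypothesis (ETH) fails.

\paragraph{Further motivation.}

The article \cite{HKR} suggests letting $\Gamma$ depend on the size of the model, and it asks whether single ordinals could naturally take the place of tuples. A tuple can of course be coded as one number below $\Gamma^d$. Our lower bound shows that, for the $\Gamma$-bounded semantics and the games described above, the exponent must grow linearly with $d$, whatever the rules for updating the number. The lower bound says nothing about infinite $\Gamma$ or about the standard semantics.

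\paragraph{Notes on related work.}

The closest formalism is the countdown $\mu$-calculus of Ko{\l}odziejski and Klin \cite{KK}, in which each operator carries its own bound. They show that model checking is decidable and that the nesting hierarchy is strict. We know of no earlier lower bound for bounded model checking beyond the PTime-hardness inherited from alternating reachability. Exact bounds are known to be expensive in other settings. Weinert and Zimmermann \cite{WZ} prove that enforcing a given bound in a parity game with costs is PSpace-complete. Recording the literals of a quantified Boolean formula in the memory of a game is also a familiar device; see, e.g., \cite{FH}.

For the standard semantics, tuples can be compressed \cite{CJKLS,JL}, and Calude et al.\ \cite{CJKLS} obtain a polynomial running time whose degree does not depend on the sentence. Theorem~\ref{general} uses their result and extends it to all bounds with $\delta=n^{o(1)}$. Recent preprints announce polynomial bounds for parity games \cite{poly} and for the number of queries needed to evaluate nested fixed points \cite{queries}. They concern exact fixed points, and we do not use them.

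The counting argument in our lower bound is the approximation method of Razborov \cite{Raz} and of Alon and Boppana \cite{AB}. The method is known to apply also to circuits with cycles \cite{NM}. Our contribution to this part is a way of storing almost $d\log\delta$ readable bits in $d$ clocks while using only $\Gamma+O(\delta)$ states.

\section{Preliminaries}

\subsection{Syntax}

We use the grammar
\[
\varphi::=p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X\varphi\mid\nu X\varphi,
\]
where $p$ is a proposition symbol and $X$ a label symbol. We assume that no label symbol is bound twice. A \emph{sentence} has no free label symbols, and a formula is \emph{$\nu$-free} if it contains no $\nu$-operator. The \emph{nesting depth} of a formula is the largest number of fixed point operators on a branch of its syntax tree. For a proposition symbol $q$, we abbreviate $\Diamond(q\wedge\psi)$ by $\dia{q}\psi$. We also write $[m]=\{0,\dots,m-1\}$.

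\subsection{Bounded semantics}

Let $\M=(W,R,V)$ be a Kripke model with $n\ge2$ states, and put $\|\M\|=|W|+|R|$. An \emph{assignment} $s$ maps label symbols to subsets of $W$, and $t\le s$ means that $t(X)\subseteq s(X)$ for all $X$. The truth set $\sem{\varphi}_s$ under the \emph{$\Gamma$-bounded semantics} is defined as usual for literals, labels, connectives and modalities. For the fixed point operators, let $F(A)=\sem{\psi}_{s[A/X]}$ and put
\[
\sem{\mu X\psi}_s=F^\Gamma(\emptyset),\qquad\sem{\nu X\psi}_s=F^\Gamma(W).
\]
We call $F$ the \emph{operator of $\psi$ under $s$}, and $F^c(\emptyset)$ the \emph{$c$-th approximant} of $\mu X\psi$. Truth sets are monotone in $s$. For a sentence $\varphi$, we write $\M,w\vDash^\Gamma\varphi$ if $w\in\sem{\varphi}$.

By \cite[Theorem~4.2]{HKR}, we have $\M,w\vDash^\Gamma\varphi$ iff Eloise wins the $\Gamma$-bounded evaluation game against Abelard. A position of that game consists of a state, a subformula and a clock value below $\Gamma$ for each operator above the subformula. The clock value $c$ stands for the $c$-th approximant.

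Running times refer to random access machines. When a sentence is fixed, the constants in the $O$- and $\Omega$-notation may depend on it, but never on $\M$ or $\Gamma$.

\subsection{Alternating reachability games}

An \emph{arena} over a set $I$ is a finite directed graph of positions and moves, with an initial position. Each position belongs to Eloise, belongs to Abelard, or is an \emph{input position} labelled by an element of $I$. Given $P\subseteq I$, the owner of the current position chooses the next move, and a player who cannot move loses. In an input position the play ends, and Eloise wins iff the label is in $P$. Abelard wins all infinite plays. The \emph{size} of the arena is the total number of positions and moves.

Fix a proposition symbol $p$. For $P\subseteq W$, let $\M[P]$ be $\M$ with $V(p)$ changed to $P$.

\begin{definition}\label{evaluates}
Let $\varphi$ be a sentence in which $\neg p$ does not occur. An arena over $W$ \emph{evaluates $\varphi$ on $(\M,w,\Gamma)$} if, for every $P\subseteq W$, Eloise has a winning strategy for $P$ iff $\M[P],w\vDash^\Gamma\varphi$.
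\end{definition}

The arena may depend in any way on $\varphi$, $\Gamma$, $w$, $R$ and the other proposition symbols. Thus the definition covers any rules for declaring, lowering, resetting or comparing finite clock values, provided that $p$ is inspected only when a play ends in the literal $p$.

\begin{example}\label{original}
The bounded evaluation game is such an arena. Its positions with state $v$ and subformula $p$ are input positions labelled by $v$. Its other ending positions are dead ends of the losing player. Since the approximants form a chain, the players may be required always to choose the largest clock value available. For a sentence of nesting depth $d$, the size is then $O(\|\M\|\Gamma^d)$.
\end{example}

\section{PSpace-completeness on a single model}

In this section we show that any loss of iterations makes model checking hard, as long as two iterations remain. The idea is to use the last two iterations of an operator as two truth values.

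\begin{theorem}\label{pspace}
Let $2\le\Gamma<n$. There is a pointed model $(\M,w)$ with $n$ states such that deciding $\M,w\vDash^\Gamma\varphi$ for a given sentence $\varphi$ is PSpace-complete. This holds already for $\nu$-free sentences.
\end{theorem}

\begin{proof}
Recursive evaluation stores a bounded number of sets and one counter for each subformula, so the problem is in PSpace.

For hardness, let $W$ contain distinct states $a_1,\dots,a_{\Gamma-1},b,e$, and let $R=W\times W$. Each of these states has a proposition symbol of the same name, which is true only there. Thus $\dia{b}\psi$ says, at any state, that $\psi$ holds at $b$. Put
\[
\tick(Z):=a_1\vee\bigvee_{1\le j<\Gamma-1}\bigl(a_{j+1}\wedge\dia{a_j}Z\bigr).
\]
The \emph{flag} of a set is $1$ if the set contains $a_{\Gamma-1}$, and $0$ otherwise. Suppose that $\psi$ can hold only at $b$ and $e$. Then the $c$-th approximant of $\mu Z(\tick(Z)\vee\psi)$ contains $a_j$ iff $j\le c$. In particular, approximant $\Gamma-2$ has flag $0$ and approximant $\Gamma-1$ has flag $1$.

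Let $Q_1x_1\cdots Q_\ell x_\ell\,\beta$ be a quantified Boolean sentence with $\beta$ in negation normal form. We obtain $\alpha_{\ell+1}$ from $\beta$ by replacing each literal $x_i$ by $\dia{a_{\Gamma-1}}X_i$ and each literal $\neg x_i$ by $\dia{a_{\Gamma-1}}Y_i$. For $i=\ell,\dots,1$, define
\begin{align*}
\xi_i&:=\mu X_i\bigl(\tick(X_i)\vee(b\wedge\alpha_{i+1})\vee(e\wedge\dia{b}X_i)\bigr),\\
\alpha_i&:=\dia{e}\,\mu Y_i\bigl(\tick(Y_i)\vee((b\vee e)\wedge\xi_i)\vee(e\wedge\dia{b}Y_i)\bigr)&&\text{if }Q_i=\exists,\\
\alpha_i&:=\dia{e}\,\mu Y_i\bigl(\tick(Y_i)\vee(\xi_i\wedge(b\vee(e\wedge\dia{b}Y_i)))\bigr)&&\text{if }Q_i=\forall.
\end{align*}
As $\alpha_{i+1}$ occurs only once in $\alpha_i$, the sentence $\alpha_1$ has linear length.

We show by downward induction that the truth of $\alpha_i$ depends only on the flags of its free labels. This is clear for $\alpha_{\ell+1}$. Fix the flags of $X_j$ and $Y_j$ for $j<i$. Let $f(x,y)$ be the truth value of $\alpha_{i+1}$ when $X_i$ has flag $x$ and $Y_i$ has flag $y$.

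Suppose that $Y_i$ has flag $y$. Then $\xi_i$ holds at $b$ iff $f(1,y)$. It holds at $e$ iff $b$ lies in its approximant $\Gamma-1$, that is, iff $f(0,y)$. It follows that $b$ lies in approximant $\Gamma-1$ of the formula binding $Y_i$ iff $f(1,0)$. Hence $\alpha_i$ has the value $f(0,1)\vee f(1,0)$ if $Q_i=\exists$, and the value $f(0,1)\wedge f(1,0)$ if $Q_i=\forall$. This completes the induction.

The flags $(1,0)$ and $(0,1)$ represent the two truth values of $x_i$. Therefore $\alpha_1$ holds at an arbitrary state $w$ iff the quantified Boolean sentence is true.
\end{proof}

\section{A lower bound for evaluation games}

\subsection{Storing numbers in clocks}

Eloise always prefers a larger clock value for a $\mu$-operator, so a formula can verify only lower bounds on such values. We therefore force the \emph{sum} of all $d$ clocks to be constant. An upper bound on some of the clocks is then a lower bound on the others. To keep the model small, all clocks are run down along one shared path.

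Fix $d\ge2$. A \emph{test circuit over $[m]$} is a circuit $C$ of depth at most $7$ with $\vee$- and $\wedge$-gates of arbitrary fan-in. Its inputs are \emph{free inputs} and \emph{tests} $[x_i\le t]$ and $[x_i\ge t]$, where $1\le i<d$ and $t\in[m]$. Let $|C|$ be the total number of its inputs, gates and wires. For a set $P$ and a tuple $\bar x\in[m]^{d-1}$, let $C(P,\bar x)$ be the output when exactly the free inputs in $P$ are true and the tests are evaluated on $\bar x$.

\begin{lemma}\label{store}
There is a $\nu$-free sentence $\varphi_d$, with $d$ fixed point operators and no occurrence of $\neg p$, such that the following holds. Let $C$ be a test circuit over $[m]$, and suppose that
\[
\Gamma\ge2m\quad\text{and}\quad n\ge\Gamma+2d^2m+|C|.
\]
Then one can construct in time $O(n)$ a pointed model $(\M,w)$ with $n$ states and $O(n)$ edges, whose states include the free inputs of $C$, such that for all $P\subseteq W$,
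\[
\M[P],w\vDash^\Gamma\varphi_d\quad\text{iff}\quad C(P,\bar x)=1\text{ for some }\bar x\in[m]^{d-1}.
\]
\end{lemma}

\begin{proof}
The model has the following parts, together with enough isolated states to reach $n$.
\begin{itemize}
\item A path $z_0\to\dots\to z_{\Gamma-1}$, marked by the symbol $z$. We put $w=z_0$.
\item States $y_x$ for $x\in[m]$, marked by $y$, with edges $z_{\Gamma-m+x}\to y_x\to z_x$.
\item For each $1\le\ell\le d$, a path $u_{\ell,dm}\to\dots\to u_{\ell,0}$, marked by $u_\ell$.
\item The inputs and gates of $C$, with edges from each gate to its arguments. Free inputs, $\vee$-gates and $\wedge$-gates are marked by $\mathit{in}$, $\mathit{or}$ and $\mathit{and}$, respectively. The output is also marked by $\mathit{out}$, and there is an edge to it from $y_0$.
\end{itemize}
Each test has one outgoing edge. The test $[x_i\le t]$ is marked by $g_{1,i}$ and has an edge to $u_{1,\,i(m-1)-t}$. The test $[x_i\ge t]$ is marked by $g_{i+1,d}$ and has an edge to $u_{i+1,\,(d-i)(m-1)+t}$. These parts have at most $\Gamma+m+d(dm+1)+|C|\le n$ states.

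Write $X_{\ell,j}$ for $X_\ell\vee\dots\vee X_j$. The circuit is evaluated by the formulae
\begin{align*}
\beta_0&:=(\mathit{in}\wedge p)\vee\bigvee_{1\le\ell\le j\le d}(g_{\ell,j}\wedge\Diamond\Box X_{\ell,j}),\\
\beta_{h+1}&:=\beta_0\vee(\mathit{or}\wedge\Diamond\beta_h)\vee(\mathit{and}\wedge\Box\beta_h).
\end{align*}
We let $\varphi_d:=\theta_1$, where
\[
\theta_i:=\mu X_i\Bigl(\bigl(z\wedge(\dia{z}X_i\vee\dia{y}\eta_i)\bigr)\vee\bigvee_{1\le\ell\le i}(u_\ell\wedge\Box X_{\ell,i})\Bigr),
\]
with $\eta_i:=\dia{z}\theta_{i+1}$ for $i<d$ and $\eta_d:=\dia{\mathit{out}}\beta_7$.

Given $\bar c=(c_1,\dots,c_d)$, let $s_{\bar c}$ be the assignment in which each $X_i$ is the $c_i$-th approximant of $\theta_i$ under the values already given to $X_1,\dots,X_{i-1}$.

\emph{Setting the clocks.} Fix values for $X_1,\dots,X_{i-1}$, and let $A^c$ be the approximants of $\theta_i$. We have $z_t\in A^{c+1}$ iff one of the following holds:
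\begin{itemize}
\item $t<\Gamma-1$ and $z_{t+1}\in A^c$;
\item $t=\Gamma-m+x'$ for some $x'\in[m]$, and $\eta_i$ holds at $y_{x'}$ with $X_i=A^c$.
\end{itemize}
For $x,x'\in[m]$, the state $z_{\Gamma-m+x'}$ lies $\Gamma-m+x'-x$ steps after $z_x$. This number is in $[\Gamma]$ because $\Gamma\ge2m$. Hence $z_x\in A^\Gamma$ iff, for some $x'\in[m]$, the formula $\eta_i$ holds at $y_{x'}$ with $X_i=A^{m-1+x-x'}$.

We apply this for $i=1,\dots,d$. The only $z$-successor of $y_{x'}$ is $z_{x'}$, and only $y_0$ has an edge to the output. Thus $\varphi_d$ holds at $z_0$ iff there is an $\bar x\in[m]^{d-1}$ such that $\beta_7$ holds at the output under $s_{\bar c}$, where
\begin{equation}\label{clocks}
c_i=m-1+x_{i-1}-x_i\qquad\text{and}\qquad x_0=x_d=0.
\end{equation}

\emph{Reading the clocks.} We claim that, under $s_{\bar c}$, the formula $X_{\ell,j}$ holds at $u_{\ell,t}$ iff $t<c_\ell+\dots+c_j$. We use induction on $j$. Put $T=c_\ell+\dots+c_{j-1}$, which is $0$ if $j=\ell$. If $X_j=\emptyset$, then $X_{\ell,j}$ holds exactly for $t<T$. Suppose it holds exactly for $t<T+c$ when $X_j$ is the $c$-th approximant. By the disjunct $u_\ell\wedge\Box X_{\ell,j}$, the next approximant contains $u_{\ell,t}$ iff $t<T+c+1$. This proves the claim.

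It follows that $\Box X_{\ell,j}$ holds at $u_{\ell,t}$ iff $t\le c_\ell+\dots+c_j$. By \eqref{clocks},
\[
c_1+\dots+c_i=i(m-1)-x_i,\qquad c_{i+1}+\dots+c_d=(d-i)(m-1)+x_i.
\]
So $\beta_0$ gives every input of $C$ its correct value. By induction, $\beta_h$ is correct on all gates of depth at most $h$. Hence $\beta_7$ holds at the output iff $C(P,\bar x)=1$.
\end{proof}

\begin{lemma}\label{cliquecircuit}
For each $N\ge2$, there is a test circuit $C_N$ over $[N^2]$ of size $O(N^2)$ with the following property. Its free inputs are the two-element subsets of $[N]$, and a graph $P$ on $[N]$ has a clique of size $2d$ iff $C_N(P,\bar x)=1$ for some $\bar x$.
\end{lemma}

\begin{proof}
We read each $x_i$ as a pair $(v_{2i-1},v_{2i})\in[N]^2$. The condition $[x_i=t]$ is a conjunction of two tests, and $[v_a=v]$ is a disjunction of $N$ such conditions. Let $e_{vv'}$ be the free input $\{v,v'\}$. For $1\le a\le2d-2$ and $v\in[N]$, the gate
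\[
E_a(v):=\bigvee_{v'\ne v}\bigl([v_a=v']\wedge e_{vv'}\bigr)
\]
says that $v$ is adjacent to $v_a$. The output is
\[
\bigwedge_{a<b}\Bigl(\bigvee_v\bigl([v_b=v]\wedge E_a(v)\bigr)\Bigr)\ \wedge\ \bigvee_{v\ne v'}\Bigl(e_{vv'}\wedge\bigwedge_aE_a(v)\wedge\bigwedge_aE_a(v')\Bigr).
\]
It says that $v_1,\dots,v_{2d-2}$ form a clique that can be extended by two further vertices. The depth is $7$ and the size is $O(d^2N^2)$.
\end{proof}

\subsection{The size of evaluation games}

An arena without cycles is a monotone circuit, and for such arenas the next lemma is due to Alon and Boppana \cite{AB}, with a smaller power of the logarithm. Since we allow cycles, we give the argument in the form that we need.

A \emph{$t$-sunflower} is a family of $t$ distinct sets whose pairwise intersections all equal one set, the \emph{core}. By the Erd\H{o}s--Rado lemma \cite{ER}, any family of more than $j!(t-1)^j$ sets of size $j$ contains a $t$-sunflower.

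\begin{lemma}\label{approx}
Fix $k\ge3$. Suppose that, in an arena over the two-element subsets of $[N]$, Eloise wins exactly for the graphs that have a clique of size $k$. Then the arena has size $\Omega(N^k/\log^{2k}N)$.
\end{lemma}

\begin{proof}
We split Abelard's positions so that each has at most two successors. The resulting number $S$ of positions is at most the original size. We may assume that $S\le N^k$. Put $t=\lceil3k^{k+1}\ln N\rceil$, and call $A\subseteq[N]$ \emph{small} if $|A|<k$. Assign to the positions $u$ the least families $\A_u$ of small sets that satisfy the following rules.
\begin{itemize}
\item The label of an input position $u$ is in $\A_u$.
\item If $u$ belongs to Eloise (to Abelard), then $\A_u$ contains each small set that is in $\A_{u'}$ for some (for every) successor $u'$.
\item $\A_u$ contains all small supersets of its members, and the core of every $t$-sunflower in $\A_u$.
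\end{itemize}
Fix a way of generating these families that adds one set to one family at a time. It has at most $SN^k\le N^{2k}$ steps. Let $u_0$ be the initial position.

We first show that $\emptyset\notin\A_{u_0}$. Colour the vertices independently and uniformly with $k-1$ colours, and call a set \emph{rainbow} if its elements have distinct colours. A step using a sunflower \emph{fails} if the core is rainbow but none of the $t$ members is. Given a rainbow colouring of the core, the members are rainbow independently, each with probability at least $k^{-k}$. So a step fails with probability at most $\exp(-tk^{-k})\le N^{-3k}$. Hence there is a colouring for which no step fails.

Let $P$ be the graph that joins all vertices of different colours. By induction on the steps, if $\A_u$ contains a rainbow set, then Eloise wins from $u$ for $P$. Since $P$ has no clique of size $k$, we get $\emptyset\notin\A_{u_0}$.

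The minimal members of a family $\A_u$ contain no $t$-sunflower, so there are at most $q:=k!\,t^{k-1}$ of them. Say that a $k$-element set $K$ is \emph{covered} at $u$ if it includes a member of $\A_u$. At most $qN^{k-1}$ such sets are covered at $u_0$.

Suppose that $K$ is not covered at $u_0$. Eloise wins from $u_0$ for the graph whose edges are the pairs in $K$. Among her winning positions at which $K$ is not covered, choose a position $u$ from which she can force a win in the fewest rounds. By the first two rules, $u$ belongs to Abelard and has two successors, and $K$ is covered at both. Let $A_1,A_2\subseteq K$ be minimal members of their families. If $A_1\cup A_2$ were small, it would be in both families and hence in $\A_u$. Thus $K=A_1\cup A_2$, which leaves at most $q^2$ possibilities for each $u$. We conclude that
\[
\binom Nk\le qN^{k-1}+Sq^2.
\]
The lemma follows, since $q=O(\log^{k-1}N)$.
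\end{proof}

\begin{theorem}\label{lower}
Fix $d\ge2$, and let $1\le\Gamma\le n$ with $\delta$ sufficiently large. There is a pointed model $(\M,w)$ with $n$ states and $O(n)$ edges such that every arena that evaluates $\varphi_d$ on $(\M,w,\Gamma)$ has size $\Omega(\delta^d/\log^{4d}\delta)$.
\end{theorem}

\begin{proof}
Let $K$ be a constant such that $2d^2N^2+|C_N|<KN^2$ for all $N\ge2$. Put $N=\lfloor\sqrt{\delta/K}\rfloor$ and $m=N^2$. Then $2m\le\delta\le\Gamma$ and $2d^2m+|C_N|\le\delta-1\le n-\Gamma$. So Lemma~\ref{store} applies to $C_N$ and gives $(\M,w)$.

Take an arena that evaluates $\varphi_d$ on $(\M,w,\Gamma)$. Turn each input position whose label is not a free input of $C_N$ into a dead end of Eloise. By Lemma~\ref{cliquecircuit}, she now wins exactly for the graphs with a clique of size $2d$. Lemma~\ref{approx} gives the bound.
\end{proof}

\begin{corollary}\label{noclocks}
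Let $c\ge1$ and $d>2c$. Then $\varphi_d$ cannot be evaluated on all $n$-state models, for even $n$ and $\Gamma=n/2$, by arenas with $O(n^c)$ positions.
\end{corollary}

\begin{proof}
Such arenas have size $O(n^{2c})$, whereas $\delta=n/2$.
\end{proof}

This rules out all games in the sense of Definition~\ref{evaluates} that, for every sentence, use the same number of clocks with the same polynomial bound. The remaining part of a position may consist of a state and any finite control that depends on the sentence.

The theorem gives more for a game that, like the one in Example~\ref{original}, has size $O(L\|\M\|)$ for $L$ clock configurations. For $\Gamma=n/2$, such a game needs $L\ge\Gamma^{d-1-o(1)}$. Thus at most one of the $d$ clocks with range $\Gamma$ can be saved.

\section{Model checking with large clock bounds}

We now turn to upper bounds. Put $\kappa:=n-\Gamma+1$, and call $A\subseteq W$ \emph{large} if $|A|\ge\Gamma$. We rely on two observations.
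\begin{itemize}
\item If $F$ is monotone and $F^\Gamma(\emptyset)$ is not large, then one of the $\Gamma$ steps has added no state. Hence $F^\Gamma(\emptyset)$ is the least fixed point of $F$.
\item A chain of large sets has at most $\kappa$ distinct members.
\end{itemize}
Define the \emph{status} $\sigma(A)$ to be $A$ if $A$ is large, and $\emptyset$ otherwise. The map $\sigma$ is monotone. In the componentwise order, a chain of $L$-tuples of statuses has at most $L\kappa+1$ members.

In this section we use \emph{mixed formulae}. They may contain constants for subsets of $W$, bounded operators, which we now write $\mu^\Gamma$ and $\nu^\Gamma$, and operators $\mu$ and $\nu$ with the standard meaning. A mixed formula is \emph{standard} if it has no bounded operators.

\subsection{Computing orbits}

Let $F$ be monotone, and suppose that $A\subseteq F(A)$ or $F(A)\subseteq A$. The \emph{orbit} of $A$ is the monotone sequence $A,F(A),\dots,F^n(A)$. We store it by recording when each state enters or leaves. The orbits of $\emptyset$ and $W$ give the values of both the bounded and the standard operators.

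Our algorithms compute an orbit with a simpler operator, and then use binary search to find how far the result is correct.

\begin{lemma}\label{search}
Let $\pi$ be a monotone map from $\Pw(W)$ to a partial order whose chains have at most $h$ members. Suppose that for each value $\rho$ of $\pi$ we have a monotone operator $F_\rho$, and that $F(D)=F_{\pi(D)}(D)$ for all $D\subseteq W$. Then an orbit of $F$ can be computed from at most $h$ orbits of operators $F_\rho$, in the same direction, and $O(h\log n)$ evaluations of $\pi$.
\end{lemma}

\begin{proof}
Suppose that the orbit is known up to $D=F^j(A)$, and let $\rho=\pi(D)$. Since $F_\rho(D)=F(D)$, the sets $D_i=F_\rho^i(D)$ form an orbit in the same direction. As $\pi$ is monotone, the indices $i$ with $\pi(D_i)=\rho$ form an initial segment.

We find by binary search the least $i\le n-j$ with $\pi(D_i)\ne\rho$, and take $i=n-j$ if there is none. The operators $F$ and $F_\rho$ agree on $D_0,\dots,D_{i-1}$. So $D_1,\dots,D_i$ continue the orbit of $F$, and we repeat the procedure from $D_i$. The values $\rho$ of successive rounds are distinct and form a chain. Hence there are at most $h$ rounds.
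\end{proof}

\subsection{Sentences without greatest fixed points}

\begin{theorem}\label{nufree}
Fix a $\nu$-free sentence $\varphi$ of nesting depth $d\ge1$. Given $\M$ and $1\le\Gamma\le n$, its $\Gamma$-bounded truth set can be computed in time $O(\|\M\|(\delta\log n)^{d-1})$.
\end{theorem}

\begin{proof}
We first note that an increasing orbit for a standard $\nu$-free formula can be computed in time $O(\|\M\|)$. The formula is evaluated by finding the least solution of a positive Boolean equation system of that size. The usual propagation algorithm handles each dependency once (see, e.g., \cite{CS}). When the iterated set grows, we set the new inputs to true and resume the propagation. Thus each dependency is handled once for the whole orbit.

Next let $\psi$ be a formula whose fixed point operators are all of the form $\mu^\Gamma$, and let $s$ be an assignment. We go through the subformulae $\mu^\Gamma Z\chi$ from the outside in, each time assigning to $Z$ the truth set of that subformula. Let $\pi(s)$ be the tuple of the statuses of these sets. The map $\pi$ is monotone.

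Let $\psi^s$ be obtained from $\psi$ by replacing each such subformula by a constant for its value if the value is large, and otherwise changing its operator to $\mu$. The standard formula $\psi^s$ is determined by $\pi(s)$. We claim that
\begin{equation}\label{simple}
\sem{\psi}_t\subseteq\sem{\psi^s}_t\quad\text{for all }t\le s,\quad\text{with equality for }t=s.
\end{equation}

We use induction on $\psi$. The only case that does not follow directly from monotonicity is $\psi=\mu^\Gamma Z\chi$ where $A=\sem{\psi}_s$ is not large. Here $\psi^s=\mu Z\chi'$ with $\chi'=\chi^{s[A/Z]}$. The set $A$ is a fixed point for $\chi$ under $s$, and by the induction hypothesis also for $\chi'$. Hence $A':=\sem{\psi^s}_t\subseteq\sem{\psi^s}_s\subseteq A$. The induction hypothesis now gives
\[
\sem{\chi}_{t[A'/Z]}\subseteq\sem{\chi'}_{t[A'/Z]}=A'.
\]
Thus $\sem{\psi}_t\subseteq A'\subseteq A$, which proves \eqref{simple}.

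Let $T_j$ be the time needed to evaluate a subformula of $\varphi$ of nesting depth at most $j$ under a given assignment. By the first paragraph, $T_1=O(\|\M\|)$. For $j\ge2$, direct iteration gives $T_j=O(\Gamma\,T_{j-1})$.

Alternatively, we evaluate $\mu^\Gamma X\psi$ under $s$ by Lemma~\ref{search}, using the map $D\mapsto\pi(s[D/X])$ and the operators of the formulae $\psi^{s[D/X]}$. This is correct by \eqref{simple}. We have $h=O(\kappa)$, each orbit costs $O(\|\M\|)$, and each evaluation of $\pi$ costs $O(T_{j-1})$. So $T_j=O(\kappa\log n\cdot T_{j-1})$. Choosing the better method gives the theorem.
\end{proof}

\subsection{Arbitrary sentences}

The replacement used above is not sound inside a $\nu$-operator. An inner $\mu^\Gamma$-iteration may be cut short early in the outer iteration, and this may affect the result even if the final inner value is not large. We therefore remove the bounded operators one at a time, and record the effect of each by a constant.

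Let $\psi$ be a mixed formula. Fix an occurrence $\theta=\mu^\Gamma Z\chi$ in $\psi$ that is not in the scope of another bounded operator. For $B\subseteq W$, let $\psi^B$ be obtained by replacing $\theta$ by $(\mu Z\chi)\wedge B$.

\begin{lemma}\label{mask}
Suppose that $\psi$ has at most $r$ fixed point operators, where $r$ is fixed. There is a list of at most $(\kappa+2)^r$ monotone maps $b$ from assignments to $\Pw(W)$ such that the following hold for every $s$.
\begin{enumerate}
\item We have $\sem{\psi}_s=\sem{\psi^B}_s$, where $B$ is the intersection of the large sets among the sets $b(s)$. Here $B=W$ if none of them is large.
\item All the sets $b(s)$ can be computed by $O((\kappa+2)^r)$ evaluations of subformulae of $\psi$ or of formulae $\psi^D$ with $D\subseteq W$.
\end{enumerate}
\end{lemma}

The full proof is in the appendix. The main point is that each $\nu$-iteration around $\theta$ can be replaced by $\kappa+1$ longer steps, whose results still depend monotonically on $s$.

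\begin{theorem}\label{general}
Fix a sentence $\varphi$ with $r$ fixed point operators. Given $\M$ and $1\le\Gamma\le n$, its $\Gamma$-bounded truth set can be computed in time $O(\delta^{4r^2}n^8)$.
\end{theorem}

\begin{proof}
Direct iteration takes time $O(\|\M\|\Gamma^r)$. So we may assume that $r\ge1$ and $\delta=\kappa$.

The \emph{weight} of a mixed formula is the number of its fixed point operators, with bounded operators counted twice. The formulae below arise from $\varphi$ by taking subformulae, dualizing and passing from $\psi$ to $\psi^B$. They have at most $r$ operators and length $O(|\varphi|)$. For such formulae of weight at most $j$, let $E_j$ bound the time for an evaluation, and let $U_j\ge n^7$ bound the time for an orbit.

Calude et al.\ \cite{CJKLS} solve parity games with $N$ positions and a fixed number of priorities in time $O(N^5)$. By solving the standard evaluation game from each state, we can evaluate a standard formula in time $O(n^6)$. An orbit for it thus takes time $O(n^7)$. In particular, $U_0=O(n^7)$.

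To evaluate any formula, it suffices to compute an orbit for the body of each maximal fixed point subformula. These bodies have smaller weight, so $E_j=O(U_{j-1})$.

It remains to compute an orbit of $D\mapsto\sem{\psi}_{s[D/X]}$, where $\psi$ has weight $j$ and is not standard. Choose an outermost bounded operator of $\psi$. We may assume that it is $\mu^\Gamma$, since otherwise we can dualize the formula and complement all sets. With the maps $b$ of Lemma~\ref{mask}, let $\pi(D)$ be the tuple of the statuses $\sigma(b(s[D/X]))$.

The map $\pi$ is monotone, and $\pi(D)$ determines a set $B$ such that $\psi$ and $\psi^B$ agree under $s[D/X]$. So Lemma~\ref{search} applies with $h=\kappa(\kappa+2)^r+1$. Since $\psi^B$ has weight $j-1$, we obtain
\[
U_j=O\bigl(h\,U_{j-1}+h\log n\cdot(\kappa+2)^rE_j\bigr)=O\bigl(\kappa^{2r+1}\log n\cdot U_{j-1}\bigr).
\]
The sentence $\varphi$ has weight $2r$, and
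\[
E_{2r}=O\bigl((\kappa^{2r+1}\log n)^{2r-1}n^7\bigr)=O(\kappa^{4r^2}n^8).\qedhere
\]
\end{proof}

\subsection{Limits of the algorithms}

Lemma~\ref{store} also gives conditional lower bounds for arbitrary algorithms. We first consider clock bounds that depend on the size of the model.

\begin{corollary}\label{functions}
Let $\Gamma(n)$ be computable in time polynomial in $n$, with $1\le\Gamma(n)\le n$, and let $\delta(n)$ be the corresponding value of $\delta$. Consider model checking with the bound $\Gamma(n)$ on $n$-state models.
\begin{enumerate}
\item If $\delta(n)=n^{o(1)}$, then every sentence can be checked in time $O(n^9)$.
\item Suppose that $\delta(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Assuming ETH, there is no $c$ such that every $\nu$-free sentence can be checked in time $O(n^c)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{general}. For the second, take a graph with $N$ vertices, and choose $n=O(N^{2/\varepsilon})$ such that $\delta(n)\ge KN^2$. Here $K$ is the constant in the proof of Theorem~\ref{lower}. Lemmas~\ref{store} and~\ref{cliquecircuit} reduce the existence of a clique of size $2d$ to checking $\varphi_d$ on an $n$-state model. A common exponent $c$ would therefore let us detect such cliques in time $O(N^{c'})$, with $c'$ independent of $d$. This contradicts ETH \cite{CHKX}.
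\end{proof}

On models with $O(n)$ edges, Theorem~\ref{nufree} checks $\varphi_d$ in time $n^{d+o(1)}$. This exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

\begin{proposition}
Assume SETH, and let $d\ge2$ and $0<\varepsilon<1$. Then $\varphi_d$ cannot be checked in time $O(n^{d-\varepsilon})$ on models with $O(n)$ edges, even for $\Gamma=n/2$.
\end{proposition}

\begin{proof}
In the $d$-orthogonal vectors problem, we are given $d$ lists of $m$ vectors from $\{0,1\}^D$. We must choose one vector from each list so that, in every coordinate, some chosen vector is $0$. By the reduction of Williams \cite{Wil}, SETH excludes time $m^{d-\varepsilon}D^{O(1)}$ for this problem.

For each coordinate $j$, let $Z_j$ be the disjunction of the conditions $[x_i=t]$ such that $i<d$ and vector $t$ of list $i$ is $0$ in coordinate $j$. Consider the test circuit $\bigvee_v\bigwedge_{j:\,v_j=1}Z_j$, where $v$ ranges over the last list. It has size $O(mD)$, and it accepts some $\bar x$ iff the instance has a solution. Now apply Lemma~\ref{store} with $n=2\Gamma=O(mD)$.
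\end{proof}

\section{Conclusion and future directions}

On finite models, the $\Gamma$-bounded semantics can be much more expensive than the standard one. For $\Gamma=n/2$, the tuples of clocks in the bounded evaluation game are nearly optimal among the games of Definition~\ref{evaluates}. When $\delta=n^{o(1)}$, one exponent suffices for checking all sentences.

Several questions remain. For $\Gamma=n/2$, a factor of about $\Gamma$ separates Theorem~\ref{lower} from Example~\ref{original}. We also do not know whether the exponent $4r^2$ in Theorem~\ref{general} can be replaced by the nesting depth. Finally, our algorithms use binary search and do not directly produce small arenas. It would be interesting to know whether small arenas exist when $\Gamma$ is close to $n$, perhaps with clocks that count the missing iterations.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{mask}]
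Let $\alpha$ range over the subformulae of $\psi$ that contain the occurrence $\theta$, including $\theta$ itself. We define $\alpha^B$ in the same way as $\psi^B$. Its truth set is monotone in $B$. If $\alpha\ne\theta$, let $\beta$ denote the immediate subformula of $\alpha$ that contains $\theta$. All fixed point operators above $\theta$ are standard. We define the \emph{final value} $v_\alpha(s)$ of $\theta$ by
\[
v_\alpha(s)=\begin{cases}
\sem{\theta}_s&\text{if }\alpha=\theta,\\
v_\beta(s[\sem{\alpha}_s/Y])&\text{if }\alpha=\mu Y\beta\text{ or }\alpha=\nu Y\beta,\\
v_\beta(s)&\text{otherwise.}
\end{cases}
\]
This map is monotone in $s$, and it can be computed by at most $r$ evaluations. We shall use the following fact.
\begin{itemize}
\item[($\star$)] Suppose that two monotone operators agree on all subsets of $A$. If their least (greatest) fixed points are both included in $A$, then these fixed points are equal.
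\end{itemize}
Indeed, each of the two sets is then a fixed point of both operators.

We prove three claims by induction on $\alpha$. In the first two, the cases of the connectives and modalities are immediate.

\medskip\noindent
\textbf{Claim 1.} \emph{If $B\supseteq v_\alpha(s)$, then $\sem{\alpha}_s\subseteq\sem{\alpha^B}_s$. If $B\subseteq v_\alpha(s)$, then $\sem{\alpha^B}_s\subseteq\sem{\alpha}_s$. In particular, equality holds for $B=v_\alpha(s)$.}

\smallskip
For $\alpha=\theta$, use $\sem{\theta}_s\subseteq\sem{\mu Z\chi}_s$ and $\sem{\theta^B}_s\subseteq B$. Now let $\alpha$ be $\mu Y\beta$ or $\nu Y\beta$. Let $F$ and $G$ be the operators of $\beta$ and $\beta^B$ under $s$. Put $A=\sem{\alpha}_s$ and $A'=\sem{\alpha^B}_s$.

Suppose that $B\supseteq v_\alpha(s)$. The induction hypothesis and the monotonicity of $v_\beta$ give $F(D)\subseteq G(D)$ for all $D\subseteq A$. For $\nu$, we get $A\subseteq G(A)$. For $\mu$, we get $F(A\cap A')\subseteq F(A)\cap G(A')=A\cap A'$. In both cases $A\subseteq A'$.

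Suppose that $B\subseteq v_\alpha(s)$. Then $G(D)\subseteq F(D)$ for all $D\supseteq A$. For $\mu$, we get $G(A)\subseteq A$. For $\nu$, we get $F(A\cup A')\supseteq F(A)\cup G(A')=A\cup A'$. In both cases $A'\subseteq A$.

\medskip\noindent
\textbf{Claim 2.} \emph{If $v=v_\alpha(s)$ is not large, then $\sem{\alpha^v}_t=\sem{\alpha}_t$ for all $t\le s$.}

\smallskip
For $\alpha=\theta$, the set $\sem{\theta}_t\subseteq v$ is not large, so it equals $\sem{\mu Z\chi}_t$. Now let $\alpha$ be $\mu Y\beta$ or $\nu Y\beta$, and put $A=\sem{\alpha}_s$. By the induction hypothesis for $s[A/Y]$, the operators of $\beta$ and $\beta^v$ under $t$ agree on all subsets of $A$. By Claim~1 and monotonicity, both $\sem{\alpha}_t$ and $\sem{\alpha^v}_t$ are included in $A$. Thus ($\star$) applies.

\medskip\noindent
\textbf{Claim 3.} \emph{Suppose that $\alpha$ has $e$ fixed point operators above $\theta$. There is a list of at most $(\kappa+2)^e$ monotone maps $b$, with $b(s)\supseteq v_\alpha(s)$ for all $s$, such that the intersection $B_\alpha(s)$ of the large sets $b(s)$ satisfies}
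\begin{equation}\label{same}
\sem{\alpha^{B_\alpha(s)}}_t=\sem{\alpha^{v_\alpha(s)}}_t\quad\text{for all }t\le s.
\end{equation}

By monotonicity, \eqref{same} then holds also with any set between $v_\alpha(s)$ and $B_\alpha(s)$ in place of $B_\alpha(s)$. In the cases below, we write $v=v_\alpha(s)$, $B=B_\alpha(s)$ and $A=\sem{\alpha}_s$. Claim~1 gives $\sem{\alpha^v}_t\subseteq A$ for all $t\le s$.

\smallskip
$\bullet$ Suppose that $\alpha=\theta$. The list consists of $v_\theta$. If $v$ is large, then $B=v$. Otherwise $B=W$ and $\sem{\mu Z\chi}_t=\sem{\theta}_t\subseteq v$. In both cases \eqref{same} holds.

\smallskip
$\bullet$ Suppose that $\alpha$ begins with a connective or a modality. Then the list for $\beta$ works for $\alpha$.

\smallskip
$\bullet$ Suppose that $\alpha=\mu Y\beta$. The list consists of the maps $s\mapsto b(s[\sem{\alpha}_s/Y])$, for $b$ in the list for $\beta$. They are monotone and their values include $v$. We have $B=B_\beta(s[A/Y])$, so the operators of $\beta^B$ and $\beta^v$ under any $t\le s$ agree on all subsets of $A$. Together with Claim~1, this gives
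\[
\sem{\beta^B}_{s[A/Y]}=\sem{\beta^v}_{s[A/Y]}=\sem{\beta}_{s[A/Y]}=A.
\]
Hence $\sem{\alpha^B}_t\subseteq\sem{\alpha^B}_s\subseteq A$, and ($\star$) gives \eqref{same}.

\smallskip
$\bullet$ Suppose that $\alpha=\nu Y\beta$. Define
\[
A_0=W,\qquad D_j=v_\beta(s[A_j/Y]),\qquad A_{j+1}=\sem{\alpha^{D_j}}_s.
\]
By induction on $j$, these sets are monotone functions of $s$, and both sequences decrease with $j$. Using Claim~1, we also get $A_j\supseteq A$ and $D_j\supseteq v$ for all $j$.

We show that $A_{\kappa+1}=A$. A chain of large sets has at most $\kappa$ members. So there is a $j\le\kappa$ such that either $D_j$ is not large or $D_j=D_{j+1}$. The formulae $\beta^{D_j}$ and $\beta$ then have the same truth set under $s[A_{j+1}/Y]$, by Claim~2 in the first case and by Claim~1 in the second. Hence $A_{j+1}$ is a fixed point for $\beta$ under $s$. Therefore $A\subseteq A_{\kappa+1}\subseteq A_{j+1}\subseteq A$.

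The list for $\alpha$ consists of the maps $s\mapsto b(s[A_j/Y])$, for $0\le j\le\kappa+1$ and $b$ in the list for $\beta$. They are monotone and their values include $v$. Putting $B_j=B_\beta(s[A_j/Y])$, we have $B=B_0\cap\dots\cap B_{\kappa+1}$.

Let $A'=\sem{\alpha^B}_s$. Clearly $A'\subseteq A_0$. If $j\le\kappa$ and $A'\subseteq A_j$, then \eqref{same} for $\beta$ and $s[A_j/Y]$ gives
\[
A'=\sem{\beta^B}_{s[A'/Y]}\subseteq\sem{\beta^{B_j}}_{s[A'/Y]}=\sem{\beta^{D_j}}_{s[A'/Y]},
\]
and hence $A'\subseteq A_{j+1}$. Thus $\sem{\alpha^B}_t\subseteq A'\subseteq A$ for all $t\le s$.

Finally, we have $v\subseteq B\subseteq B_{\kappa+1}=B_\beta(s[A/Y])$. So the operators of $\beta^B$ and $\beta^v$ under $t$ agree on all subsets of $A$, and ($\star$) gives \eqref{same}. This proves Claim~3.

\medskip
Part 1 of the lemma follows from Claims~1 and~3 with $\alpha=\psi$ and $t=s$. For part 2, the list for $\theta$ takes one evaluation. If the list for $\beta$ takes $c$ evaluations, then the list for $\mu Y\beta$ takes $c+1$, and the list for $\nu Y\beta$ takes at most $(\kappa+2)(c+r+1)$. The other cases need no further evaluations. The total is therefore $O((\kappa+2)^r)$.
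\end{proof}

\end{document}
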